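# Asymmetric Differential Privacy Between Two Parties: Asymptotically Exact Error for Counting Queries and a Dichotomy for Safety Tests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asymmetric differential privacy (ADP) protects the values that a policy marks as sensitive, and its mechanisms assume a trusted curator. This paper removes the curator. Two parties hold different attributes of the same $n$ individuals and run an interactive protocol that is private for each of them. Privacy is pure and information-theoretic. The budget $\epsilon$ and the finite attribute domains are fixed as $n$ grows.

For every counting query and every policy, including ordinary differential privacy (DP), we prove that the optimal worst-case mean squared error is $(V+o(1))n$. Here $V$ is the least worst-case variance of an unbiased private estimate for *one* individual, which the parties may hold in additive shares. We compute $V$ for the inner product of bit vectors. This gives the sharp constant, in mean squared error, for the two-party problem of McGregor et al.

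We also classify the decision problems that ask whether no record or at least $t$ records are unsafe. With two-sided error, the least feasible $t$ is either $O(1)$ or $\Theta(\sqrt n)$, and a graph defined by the policy decides which. One such problem needs $\Theta(\sqrt n)$ under DP but only $O(1)$ under ADP.

## 1 INTRODUCTION

Differential privacy (DP) [3] treats all values in a record as equally sensitive. Takagi, Cao, and Yoshikawa [18] introduced asymmetric differential privacy (ADP), in which a policy selects the values to protect. Their main application counts the infected people who visited a location and decides whether the location is safe. As they point out, their mechanisms need a trusted third party.

Such a party may not exist. A health authority knows who is infected, a mobile carrier knows who visited the location, and neither may hand its data to the other. They can exchange messages, but the messages must themselves be private. For DP, McGregor et al. [15] showed that this raises the error of the count from a constant to roughly $\sqrt n$. This leaves two questions. What is the best protocol for a given query and policy? And when does an asymmetric policy make the curator unnecessary?

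The difficulty is that each party sees its whole column of data. It can send sums, parities or sketches of many records, chosen adaptively over any number of rounds. We show that, to first order, none of this improves on a simple procedure: run a small protocol on each individual separately, and then release two noisy sums.

We make three contributions. They concern classical protocols with pure privacy and fixed finite attribute domains.

- **Counting queries.** For every query and policy, the optimal worst-case mean squared error is $(V+o(1))n$, where $V$ is defined by protocols for one record (Theorem 6). Suppose each party holds one bit per individual and the query counts the individuals with two ones. Then
$$V_{\rm DP}=\frac1{16\,(\cosh^4(\epsilon/2)-1)},\qquad V_{\rm ADP}=\frac1{\left(2\sqrt{e^{\epsilon}-1}+\sqrt{e^{2\epsilon}-1}\right)^2},$$
where the ADP policy treats 1 as sensitive (Theorem 8). For small $\epsilon$, the ratio of these constants is of order $1/\epsilon$.
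- **Decision problems.** To distinguish zero unsafe records from at least $t$, with two-sided error, the least feasible $t$ is either $O(1)$ or $\Theta(\sqrt n)$. We give the exact criterion for every policy (Theorem 7). Asymmetry can restore the curator's $O(1)$ where DP needs $\Theta(\sqrt n)$. It does not do so for the question whether any infected person visited a location.
- **One-sided error.** If the published count of infected visitors must never be too low, its optimal worst-case expected error is between $e^{-\epsilon}n/4$ and $e^{-\epsilon}n$ (Theorem 4). With a curator, $1/\epsilon$ suffices [18].

The first two results come from one reduction (Theorem 1). It turns any protocol for $n$ records into a protocol for one record, keeps the privacy budget, and divides the variance by $n$.

### 1.1 Related Work

McGregor et al. [15] proved that a two-party DP protocol for the inner product has error $\Omega(\sqrt n/\log n)$ at constant $\epsilon$. They also gave an $O(\sqrt n)$ protocol that combines randomized response with a noisy sum. Our counting mechanism generalizes that protocol. Haitner et al. [9] obtained a lower bound of order $\sqrt n$ and showed that beating it with computational privacy implies key agreement.

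These lower bounds hold in probability and allow a small $\delta$, whereas our sharp constant concerns mean squared error and $\delta=0$. They use independent uniform inputs, for which the count is of order $n$. Thus they do not address whether a count is zero, and they do not determine the constant.

Goyal et al. [6] and Kairouz, Oh, and Viswanath [11] found optimal protocols when each party holds a single bit. We use the argument of [11] to evaluate $V$. Steinberger [17] studied exact asymptotic efficiency in the local model, where no party holds several records. Hadar et al. [8] studied correlation estimation under a communication constraint. Quantum protocols [1] are outside our model.

Our reduction makes the earlier inputs of one party and the later inputs of the other party public. This embedding comes from direct-sum theorems for information cost [2, 13]. The new step is that, under this embedding, certain projections onto sums of one-party functions are exactly orthogonal across records. Neither the embedding nor this step needs the two parties' data to be independent.

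Blowfish privacy [10], one-sided DP [12] and utility-optimized local DP [16] also relax DP through a policy. Ghazi et al. [4] convert one-sided privacy into DP by subsampling. The error of subsampling has the same order as the errors studied here, so that conversion does not give our sharp constants.

## 2 BACKGROUND

We first recall ADP, and then the queries and the basic mechanisms. Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $\mathcal X,\mathcal Y$ | Finite domains of Alice's and Bob's attributes |
| $z=(a,b)\in\mathcal Z=\mathcal X\times\mathcal Y$ | A record |
| $(x,y)\in\mathcal X^n\times\mathcal Y^n$ | A dataset |
| $a\to a'$ | The policy requires $a$ to be hidden behind $a'$ |
| $N(a)$ | The values reachable from $a$ along $\to$, including $a$ |
| $\tau$, $T$ | A transcript, and the random transcript |
| $\mathbf 1_z$ | The point mass at $z$ |

Table 1: Notation.

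### 2.1 Asymmetric Differential Privacy

A *policy* is a relation $\to$ on a domain. For two datasets, we write $x\to x'$ if they differ at only one index $i$ and $x_i\to x_i'$. Fix $\epsilon>0$.

**Definition 1 (ADP).** A mechanism $m$ satisfies $\epsilon$-ADP if $\Pr[m(x)\in S]\le e^\epsilon\Pr[m(x')\in S]$ for all $x\to x'$ and all output sets $S$.

In [18], $a\to a'$ holds when $a'$ keeps every non-sensitive attribute value of $a$. We allow any relation.

**Example 1.** The complete relation gives DP. The *bit policy* on $\{0,1\}$ has the single arrow $1\to0$, so 1 is sensitive and 0 is not.

### 2.2 Counting Query and Decision Problem

A function $f:\mathcal Z\to\mathbb R$ defines the counting query $F(x,y)=\sum_i f(x_i,y_i)$. The *contact query* has $\mathcal X=\mathcal Y=\{0,1\}$ and $f(a,b)=ab$.

A set $G\subseteq\mathcal Z$ of safe records defines a decision problem. A *test with gap $t$* must answer "safe" with probability at least $2/3$ if all records are in $G$. It must do so with probability at most $1/3$ if at least $t$ records are outside $G$.

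### 2.3 Basic Mechanisms

Randomized response [19] on a finite domain reports the true value with weight $e^\epsilon$ and each other value with weight 1. It satisfies DP, and its transition matrix is invertible.

Mangat's response [14] always reports 1 on input 1, and reports 1 with probability $e^{-\epsilon}$ on input 0. It satisfies ADP for the bit policy.

The truncated geometric mechanism [5] releases an integer of sensitivity $\Delta$. It adds noise $k$ with probability proportional to $e^{-\epsilon|k|/\Delta}$ and clamps the result to a known finite range. It satisfies DP, and its error is at most $|k|$.

## 3 TWO-PARTY ADP

This section defines the model and the one-record quantity $V$.

### 3.1 Definition

Alice holds $x\in\mathcal X^n$ and Bob holds $y\in\mathcal Y^n$. Index $i$ refers to the same individual for both. Each domain has its own policy. The parties have private coins and exchange finitely many messages from finite sets. The number and size of the messages may depend on $n$ in any way. A public coin is a message that does not depend on the input.

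**Definition 2 (Private protocol).** A protocol is *$\epsilon$-private* if its transcript satisfies $\epsilon$-ADP in $x$ for every fixed $y$, and in $y$ for every fixed $x$.

Multiplying the conditional probabilities of each party's messages gives the usual factorization
$$\Pr[\tau\mid x,y]=g_\tau(x)\,h_\tau(y). \tag{1}$$
We discard transcripts that occur on no input. Privacy then means that $g_\tau(x)\le e^\epsilon g_\tau(x')$ for $x\to x'$, and likewise for $h_\tau$.

**Definition 3 (Split estimator).** A *split estimator* has the form $\Phi=A(x,\tau)+B(y,\tau)$. It is *public* if it depends only on $\tau$.

A split estimator need not be announced. In particular, the definition covers anything that one party computes from its own data and the transcript. Letting the shares depend on private coins would not help. By (1), averaging over the coins given $(x,y,\tau)$ gives a split estimator with the same mean and no larger variance.

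### 3.2 One-Record Variance

**Definition 4 (Scheme).** A *scheme* is a private protocol for $n=1$ together with a split estimator $\psi$. It is *unbiased* if $\mathbb E[\psi\mid z]=f(z)$ for every $z$. We define
$$V(f)=\inf\ \max_{z\in\mathcal Z}\operatorname{Var}(\psi\mid z),$$
where the infimum is over all unbiased $\epsilon$-private schemes.

### 3.3 Characteristics of Schemes

We show that a small bias can be removed, and a small part of the budget saved, at a small cost.

**Lemma 1 (Bias removal).** $V(f)$ is finite. Moreover, there is $C=C(f,\epsilon,\mathcal Z)$ with the following property. Let $\epsilon/2\le\epsilon'\le\epsilon$ and $0<\kappa\le1$. Suppose an $\epsilon'$-private scheme has mean $m(z)$ and variance $v(z)$, with $\|m-f\|_\infty\le\kappa$. Then some unbiased $\epsilon'$-private scheme has variance at most $v(z)+C\kappa$ at every $z$.

*Proof.* Let both parties use randomized response with budget $\epsilon/2$. The joint transition matrix is invertible. Hence every $w:\mathcal Z\to\mathbb R$ has an unbiased public estimator bounded by $C_0\|w\|_\infty$, where $C_0=C_0(\epsilon,\mathcal Z)$. Taking $w=f$ shows that $V(f)$ is finite.

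Now toss a public coin. With probability $1-\kappa$, run the given scheme. Otherwise use randomized response to estimate $w=m+(f-m)/\kappa$. The overall mean is $f$. Since $\|w\|_\infty\le\|f\|_\infty+2$, the variance is at most
$$v(z)+\kappa^2+\kappa\big(C_0(\|f\|_\infty+2)+\|f\|_\infty\big)^2 .$$
Q.E.D. □

**Lemma 2 (Budget slack).** For every $\eta>0$, there are $\epsilon'<\epsilon$ and an unbiased $\epsilon'$-private scheme whose variance is at most $V(f)+\eta$ at every record.

*Proof.* Take an unbiased $\epsilon$-private scheme with variance at most $V(f)+\eta/2$. With probability $\gamma$, let each party independently send its messages as if its input were a uniformly random value. Alice's factor in (1) becomes $g'=(1-\gamma)g+\gamma\bar g$, where $\bar g$ is the average of $g$.

Put $k=\max(|\mathcal X|,|\mathcal Y|)$, so that $g'\le k\bar g$. For $a\to a'$,
$$g'(a')\ \ge\ e^{-\epsilon}g'(a)+(1-e^{-\epsilon})\gamma\bar g\ \ge\ \big(e^{-\epsilon}+(1-e^{-\epsilon})\gamma/k\big)\,g'(a).$$
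The same holds for Bob. The new protocol is therefore $\epsilon'$-private for some $\epsilon'\in[\epsilon/2,\epsilon)$.

Keep the estimator unchanged. There are finitely many transcripts, so its mean and variance are continuous in $\gamma$. Choose $\gamma$ small and apply Lemma 1. Q.E.D. □

## 4 THEORETICAL BOUNDS

We first prove the reduction. We then apply it to counting queries and to decision problems. Finally, we treat one-sided error.

### 4.1 Reduction to One Record

Let the records $Z_i=(X_i,Y_i)$ be independent with law $\mu$. The two halves of a record may be dependent.

**Theorem 1 (Reduction).** Let $\mu$ have full support, and let $\Phi$ be a split estimator for an $\epsilon$-private protocol on $n$ records. There is an $\epsilon$-private scheme with estimator $\psi$ such that
$$\mathbb E[\psi\mid z]=\frac1n\sum_{i=1}^n\big(\mathbb E[\Phi\mid Z_i=z]-\mathbb E\Phi\big)\quad\text{for all }z,\qquad \mathbb E_{z\sim\mu}[\psi^2]\le\frac{\operatorname{Var}\Phi}{n}. \tag{2}$$

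*Proof.* **The protocol.** Put $R_i=(X_{<i},Y_{>i})$. On input $(a,b)$, the parties publicly draw a uniform index $I$, and then $R_I$ from its law under $\mu^n$. Alice sets $X_I=a$ and privately draws $X_j\sim\mu(\cdot\mid Y_j)$ for $j>I$. Bob sets $Y_I=b$ and privately draws $Y_j\sim\mu(\cdot\mid X_j)$ for $j<I$. They run the given protocol on $(X,Y)$.

The new transcript is $(I,R_I,T)$. The law of $I$ and of the other records does not depend on $(a,b)$. Averaging the privacy inequalities over the other records therefore shows that the new protocol is $\epsilon$-private. If $(a,b)\sim\mu$, then $(X,Y)\sim\mu^n$, independently of $I$.

**Projections.** We work in the finite-dimensional space of functions of $(X,Y,T)$, where the inner product is the expectation of the product under $\mu^n$. Let $\mathcal L_i$ be the subspace of functions of the form
$$u(X_i,R_i,T)+v(Y_i,R_i,T).$$
For $s:\mathcal Z\to\mathbb R$ with $\mathbb E_\mu s=0$, let $U_i^s$ be the orthogonal projection of $s(Z_i)$ onto $\mathcal L_i$. It is linear in $s$. It has mean zero, because $\mathcal L_i$ contains the constants.

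We claim that
$$\mathbb E[U_i^s\,W]=\mathbb E[s(Z_i)\,W] \tag{3}$$
whenever $W$ is a function of $(X,Y_{>i},T)$ or a function of $(X_{<i},Y,T)$.

Consider the first case, and condition on $(Z_i,R_i,T)$. By (1), the conditional law of $X_{>i}$ is proportional to
$$g_T(X_{\le i},x_{>i})\prod_{j>i}\mu(x_j\mid Y_j).$$
This expression does not involve $Y_i$. Hence $\mathbb E[W\mid Z_i,R_i,T]$ is a function of $(X_i,R_i,T)$ and lies in $\mathcal L_i$. The residual $s(Z_i)-U_i^s$ is a function of $(Z_i,R_i,T)$ and is orthogonal to $\mathcal L_i$. This proves (3) in the first case. The second case is symmetric.

**Orthogonality.** Let $i<j$, and let $s,s'$ have mean zero. The variable $U_j^{s'}$ depends only on $(X_{\le j},Y_{\ge j},T)$, so it is a function of $(X,Y_{>i},T)$. The variable $s(Z_i)$ is a function of $(X_{<j},Y,T)$. Applying (3) first at $i$ and then at $j$ gives
$$\mathbb E[U_i^sU_j^{s'}]=\mathbb E[s(Z_i)U_j^{s'}]=\mathbb E[s(Z_i)s'(Z_j)]=0. \tag{4}$$

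**The estimator.** The sums $\sum_iU_i^s$ form a linear space. Let $\sum_iU_i^{s^*}$ be the projection of $\Phi-\mathbb E\Phi$ onto this space, and put $\psi=U_I^{s^*}$. By the definition of $\mathcal L_i$, this is a split estimator for the new protocol. By (4),
$$n\,\mathbb E\psi^2=\sum_i\mathbb E\big(U_i^{s^*}\big)^2=\mathbb E\Big(\sum_iU_i^{s^*}\Big)^2\le\operatorname{Var}\Phi .$$
For every mean-zero $s$,
$$
\begin{aligned}
n\,\mathbb E[\psi\,s(Z_I)]&=\sum_i\mathbb E[U_i^{s^*}U_i^s]
=\mathbb E\Big[\sum_iU_i^{s^*}\sum_jU_j^s\Big]\\
&=\mathbb E\Big[(\Phi-\mathbb E\Phi)\sum_jU_j^s\Big]
=\sum_j\mathbb E\big[(\Phi-\mathbb E\Phi)\,s(Z_j)\big].
\end{aligned}
$$
The four steps use the definition of $U_i^s$, equation (4), the choice of $s^*$, and equation (3) for each share of $\Phi$.

The two sides of the identity in (2) therefore have the same inner product with every mean-zero $s$. Both sides have mean zero, and $\mu$ has full support, so they are equal. Q.E.D. □

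We will use the following form of the product rule. For any fixed function $W$ of $(X,Y,T)$, the map $\mu\mapsto\mathbb E_{\mu^n}W$ is a polynomial. At a full-support $\mu$, its derivative in the direction $\mathbf 1_z-\mu$ is
$$\sum_i\big(\mathbb E[W\mid Z_i=z]-\mathbb EW\big). \tag{5}$$

### 4.2 Counting Query

Let $M_n(f)$ be the infimum of $\max_{x,y}\mathbb E(\Phi-F(x,y))^2$ over all $\epsilon$-private protocols and split estimators. The estimators may be biased.

**Theorem 2.** For every policy and every $f$, we have $\liminf_n M_n(f)/n\ge V(f)$.

*Proof.* Suppose that, for infinitely many $n$, some estimator $\Phi$ has worst-case mean squared error at most $cn$. We show that $V(f)\le c$. Write $\xi=\Phi-F$, and fix a full-support distribution $\nu$.

First, we find a distribution near $\nu$ at which the bias is almost flat. The polynomial $b(\mu)=\mathbb E_{\mu^n}\xi$ satisfies $|b|\le\sqrt{cn}$ on the simplex. Let $\mu_n$ maximize
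$$b(\mu)-n^{3/4}\|\mu-\nu\|_2^2 .$$
Comparison with $\nu$ gives $\|\mu_n-\nu\|_2^2\le2\sqrt c\,n^{-1/4}$. So $\mu_n\to\nu$, and $\mu_n$ is an interior point for large $n$. From now on, expectations and inner products refer to $\mu_n$. By the first-order condition and (5), the function
$$\beta(z)=\frac1n\sum_i\big(\mathbb E[\xi\mid Z_i=z]-\mathbb E\xi\big)$$
satisfies $\|\beta\|_\infty\le4n^{-1/4}$.

Second, we apply Theorem 1 at $\mu_n$. Put $\bar f=f-\mathbb Ef$. The resulting scheme has mean $\bar f+\beta$. Since $\operatorname{Cov}(\xi,F)=n\langle\beta,\bar f\rangle$,
$$\operatorname{Var}\Phi=\operatorname{Var}\xi+2n\langle\beta,\bar f\rangle+n\|\bar f\|^2 .$$
It follows that
$$\sum_z\mu_n(z)\operatorname{Var}(\psi\mid z)\le\frac{\operatorname{Var}\Phi}n-\|\bar f+\beta\|^2=\frac{\operatorname{Var}\xi}n-\|\beta\|^2\le c .$$
The estimator $\psi+\mathbb Ef$ has bias $\beta$, which Lemma 1 removes at cost $o(1)$.

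Let $\mathcal V\subseteq[0,\infty)^{\mathcal Z}$ be the set of variance vectors of unbiased $\epsilon$-private schemes. Since $\nu(z)/\mu_n(z)\to1$ for every $z$, we have shown that
$$\inf_{v\in\mathcal V}\sum_z\nu(z)v(z)\le c\quad\text{for every full-support }\nu. \tag{6}$$

Finally, $\mathcal V$ is convex, because schemes can be mixed with a public coin. It is disjoint from the open convex set $\{v:\max_zv(z)<V(f)\}$. A separating hyperplane gives a distribution $\nu_0$ with $\sum_z\nu_0(z)v(z)\ge V(f)$ on $\mathcal V$. Apply (6) to the mixture that gives weight $1-\eta$ to $\nu_0$ and weight $\eta$ to the uniform distribution. This yields $(1-\eta)V(f)\le c$ for every $\eta\in(0,1)$. Q.E.D. □

### 4.3 Decision Problem

**Definition 5 (Linked record).** For an unsafe record $(a,b)$, let $G_{a,b}$ be the bipartite graph with sides $N(a)$ and $N(b)$ whose edges are the safe records in $N(a)\times N(b)$. The record is *linked* if a path in $G_{a,b}$ joins $a$ to $b$.

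**Theorem 3.** If some unsafe record is linked, every $\epsilon$-private test has gap $\Omega(\sqrt n)$. This holds even if one party computes the answer from its own data and the transcript without announcing it.

*Proof.* Let $z^*=(a,b)$ be linked by a simple path with edges $z_1,\dots,z_\ell$. Put $K=e^{\epsilon(|\mathcal X|+|\mathcal Y|)}$. Every $\epsilon$-private scheme has two properties:
$$\psi(z^*,\tau)=\sum_{j=1}^\ell(-1)^{j-1}\psi(z_j,\tau),\qquad \Pr[\tau\mid z^*]\le K\Pr[\tau\mid z_j].$$
The first holds because the shares cancel along the path. The second holds because $z_j\in N(a)\times N(b)$. Hence, if $\mu(z_j)\ge\rho>0$ for all $j$,
$$\big|\mathbb E[\psi\mid z^*]\big|\le K\sum_j\mathbb E\big[|\psi|\,\big|\,z_j\big]\le\frac K\rho\sqrt{\mathbb E_\mu\psi^2}. \tag{7}$$

Let $\Phi\in[0,1]$ be the probability of the answer "safe" given the deciding party's data and the transcript. It is a split estimator with variance at most $1/4$. Put $p(\mu)=\mathbb E_{\mu^n}\Phi$.

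By Theorem 1, (5) and (7), the derivative of $p$ in the direction $\mathbf 1_{z^*}-\mu$ has absolute value at most $K\sqrt n/(2\rho)$. This derivative is a polynomial in $\mu$, so the bound extends to distributions without full support.

Let $\mu_0$ be uniform on the edges of the path, and let $\mu_\theta=(1-\theta)\mu_0+\theta\mathbf 1_{z^*}$. For $\theta\le1/2$ we can take $\rho=1/(2\ell)$. Since $d\mu_\theta/d\theta=(\mathbf 1_{z^*}-\mu_\theta)/(1-\theta)$,
$$\Big|\frac d{d\theta}p(\mu_\theta)\Big|\le2K\ell\sqrt n .$$
All records are safe under $\mu_0$, so $p(\mu_0)\ge2/3$. At $\theta=1/(12K\ell\sqrt n)$, we therefore have $p(\mu_\theta)\ge1/2$.

Under $\mu_\theta$, at least $n\theta/2$ records are unsafe with probability $1-o(1)$. A gap $t\le n\theta/2$ would force $p(\mu_\theta)\le1/3+o(1)$. Hence $t>\sqrt n/(24K\ell)$ for large $n$. Q.E.D. □

### 4.4 One-Sided Error

The asymmetric Laplace mechanism [18] never underestimates a count. We now determine the cost of this guarantee for the contact query without a curator.

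**Theorem 4.** Consider the contact query with the bit policy for both parties. Among $\epsilon$-private protocols with a public estimator that is never below $F$, the optimal worst-case expected error lies in $[e^{-\epsilon}n/4,\ e^{-\epsilon}n]$.

*Proof.* For the upper bound, apply Mangat's response to every bit and count the indices with two reported ones. A record other than $(1,1)$ is counted with probability at most $e^{-\epsilon}$.

For the lower bound, let $X$ be uniform and $Y=\mathbf 1-X$, so that $F=0$. Given $T$, draw an independent copy $X'$ of $X$. By (1), the transcript $T$ can also occur on the input $(X,\mathbf 1-X')$. Thus $\Phi(T)\ge\sum_iX_i(1-X_i')$. With $\pi_i=\Pr[X_i=1\mid T]$, we get
$$\mathbb E\Phi\ge\sum_i\mathbb E[\pi_i(1-\pi_i)]\ge\frac12\sum_i\mathbb E\min(\pi_i,1-\pi_i).$$

Let $Q_{ab}$ be the law of the transcript when record $i$ is set to $(a,b)$ and the other records are drawn as above. Privacy gives $Q_{10},Q_{01}\ge e^{-\epsilon}Q_{11}$. Therefore
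$$\mathbb E\min(\pi_i,1-\pi_i)=\frac12\sum_\tau\min\big(Q_{10}(\tau),Q_{01}(\tau)\big)\ge\frac{e^{-\epsilon}}2 .$$
Q.E.D. □

## 5 MECHANISMS

We give two mechanisms that match Theorems 2 and 3. Both have public outputs.

### 5.1 Counting Query

Fix the scheme of Lemma 2, with budget $\epsilon'<\epsilon$ and estimator $u(a,\tau)+v(b,\tau)$.

**Algorithm 1: Two-party counting**

1. Run the scheme independently on each record, obtaining $\tau_1,\dots,\tau_n$.
2. Alice rounds $\sum_iu(x_i,\tau_i)$ to an integer. She releases it by the truncated geometric mechanism with budget $\epsilon-\epsilon'$.
3. Bob does the same for $\sum_iv(y_i,\tau_i)$.
4. Output the sum of the two released numbers.

**Theorem 5.** Algorithm 1 is $\epsilon$-private. For fixed $\eta$, its worst-case mean squared error is at most $(V(f)+\eta)n+O(\sqrt n)$.

*Proof.* A change to $x_i$ affects only $\tau_i$ in Step 1, at cost $\epsilon'$. Given the transcripts, Alice's rounded sum has sensitivity at most $2\max|u|+1$, which does not depend on $n$. Step 2 uses her remaining budget. The same argument applies to Bob.

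The total of the two unrounded sums is unbiased for $F$ and has variance at most $(V(f)+\eta)n$. Rounding and noise add $O(1)$ to the root mean squared error. Q.E.D. □

Theorems 2 and 5 give our first main result.

**Theorem 6 (Optimal error).** Fix finite domains, any policies on them, a query $f$ and $\epsilon>0$. Then
$$M_n(f)=(V(f)+o(1))\,n .$$
The same holds if the estimator must be public.

**Corollary 1.** Suppose that each domain has a value with an arrow to every other value. This is true for DP, and for binary attributes whose ones are sensitive. If $f(a,b)$ has the form $f_1(a)+f_2(b)$, then $M_n(f)=O(1)$. Otherwise $M_n(f)=\Theta(n)$.

*Proof.* In the first case, each party releases its own noisy sum. Otherwise, there are $a,a',b,b'$ with
$$d=f(a,b)-f(a,b')-f(a',b)+f(a',b')\ne0 .$$
This alternating sum vanishes for a split estimator. So, for each transcript, the four squared errors add up to at least $d^2/4$.

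Let $z^\top$ be the record formed by the two given values. Then $\Pr[\tau\mid z]\ge e^{-2\epsilon}\Pr[\tau\mid z^\top]$ for every $z$. Summing over $\tau$ gives $V(f)\ge e^{-2\epsilon}d^2/16$. Q.E.D. □

### 5.2 Decision Problem

Suppose that there are $k\ge1$ unsafe elements of $\mathcal Z$ and that none is linked. Put $\epsilon_0=\epsilon/(2k)$ and $q=1-e^{-\epsilon_0}$. Take two independent geometric noises with budget $\epsilon_0$ and sensitivity 1. Choose $L$ so that the sum of their magnitudes exceeds $L$ with probability at most $1/(6k)$.

**Algorithm 2: Two-party safety test**

For each unsafe $(a,b)$, let $C$ be the connected component of $a$ in $G_{a,b}$, and do the following.

1. Alice publicly marks each $i$ with $x_i\in N(a)$, independently with probability $q$. Bob does the same for each $i$ with $y_i\in N(b)$. Let $J$ be the set of indices marked by both.
2. Draw independent public uniform signs $\sigma_i$.
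3. Alice releases $\sum_{i\in J}\sigma_i\mathbb 1[x_i\in C]$ and Bob releases $\sum_{i\in J}\sigma_i\mathbb 1[y_i\in C]$. Each uses the truncated geometric mechanism with budget $\epsilon_0$.
4. Raise an alarm if the released numbers differ by more than $L$.

Answer "safe" if no alarm was raised.

**Theorem 7 (Dichotomy).** Fix finite domains, any policies on them, a safe set $G$ and $\epsilon>0$. The least gap of an $\epsilon$-private test is $\Theta(\sqrt n)$ if some unsafe record is linked, and $O(1)$ otherwise.

*Proof.* In the linked case, Theorem 3 gives the lower bound. For the upper bound, count the unsafe records with Algorithm 1 and compare the result with $t/2$. By Chebyshev's inequality, some $t=O(\sqrt n)$ suffices.

In the other case, we analyze Algorithm 2. There is nothing to prove if $k=0$.

*Privacy.* The set $N(a)$ is closed under $\to$. If $x_i\to x_i'$, a mark is therefore at least as likely on $x_i'$ as on $x_i$. The absence of a mark has probability at least $e^{-\epsilon_0}$ on every value. So Step 1 costs $\epsilon_0$. Given the marks and signs, Step 3 has sensitivity 1 and also costs $\epsilon_0$. The total for each party is $2k\epsilon_0=\epsilon$.

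*Safe datasets.* For every $i\in J$, the record $(x_i,y_i)$ is an edge of $G_{a,b}$. Its endpoints are both in $C$ or both outside $C$, so the two exact sums are equal. The probability of any alarm is at most $1/6$.

*Unsafe datasets.* If at least $t$ records are unsafe, some unsafe $(a,b)$ occurs at least $t/k$ times. Consider its iteration. We have $a\in C$ and $b\notin C$.

Given the marks, the difference of the exact sums is a sum of $r$ independent uniform signs. The number $r$ stochastically dominates $\mathrm{Bin}(\lceil t/k\rceil,q^2)$. Such a sum lies in $[-2L,2L]$ with probability $O((L+1)/\sqrt{r+1})$. The overall probability of this event therefore tends to zero as $t\to\infty$, uniformly in $n$. For a large constant $t$, it is at most $1/6$, and an alarm is raised with probability at least $2/3$. Q.E.D. □

*Remark.* Under DP, the sets $N(a)$ and $N(b)$ are the whole domains. The gap is then $O(1)$ exactly when every connected component of $G$ is a complete bipartite graph.

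## 6 USE CASES

We now evaluate both characterizations when each party holds one bit per individual. In this section, ADP means the bit policy for both parties.

### 6.1 Counting Infected Visitors

**Theorem 8.** For the contact query,
$$V_{\rm DP}=\frac1{16\,(\cosh^4(\epsilon/2)-1)},\qquad V_{\rm ADP}=\frac1{\left(2\sqrt{e^{\epsilon}-1}+\sqrt{e^{2\epsilon}-1}\right)^2}.$$

*Proof.* Let $R$ be randomized response for DP, and Mangat's response for ADP. For a pair of reports $w=(\tilde a,\tilde b)$, put $P_{ab}(w)=R(\tilde a\mid a)R(\tilde b\mid b)$.

We first reduce to the protocol that sends $w$, following [11]. In both cases, the nonnegative functions on $\{0,1\}$ that satisfy the privacy inequalities form the cone generated by $R(0\mid\cdot)$ and $R(1\mid\cdot)$. By (1), any scheme satisfies
$$\Pr[\tau\mid a,b]=\sum_wc_w(\tau)P_{ab}(w)\qquad\text{with }c_w(\tau)\ge0 .$$
The matrix $P$ is invertible, so summing over $\tau$ gives $\sum_\tau c_w(\tau)=1$. Thus $\tau$ can be sampled from $w$ alone. Averaging the estimator over $\tau\sim c_w$ keeps it split and unbiased, and does not increase its variance.

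A function on $\{0,1\}^2$ is a sum of one-variable functions exactly when its alternating sum vanishes. So we must choose errors $\xi_w(a,b)$ that have mean zero under $P_{ab}$ and satisfy
$$\sum_{a,b}(-1)^{a+b}\xi_w(a,b)=-1\quad\text{for every }w. \tag{8}$$
Let $v$ be the largest of their four variances.

*DP.* Put $H=16\cosh^4(\epsilon/2)$. The sum of $1/P_{ab}(w)$ over $w$ equals $H$, and so does the sum over $(a,b)$. Under $P_{ab}$, the variable $1/P_{ab}(w)-4$ has mean zero and variance $H-16$. By Cauchy–Schwarz,
$$\Big|\sum_w\xi_w(a,b)\Big|=\Big|\mathbb E_{w\sim P_{ab}}\big[\xi_w(a,b)\,(1/P_{ab}(w)-4)\big]\Big|\le\sqrt{v(H-16)} .$$
Summing (8) over the four values of $w$ gives $v\ge1/(H-16)$. Equality is attained by
$$\xi_w(a,b)=-(-1)^{a+b}\,\frac{1/P_{ab}(w)-4}{H-16}.$$

*ADP.* If $w\ne(1,1)$, some input cannot produce $w$. The error at that input is free and can be chosen to satisfy (8). So only the constraint at $w=(1,1)$ matters.

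Write $d_{ab}=\xi_{(1,1)}(a,b)$ and $p_{ab}=P_{ab}((1,1))$. Then $p_{11}=1$, $p_{10}=p_{01}=e^{-\epsilon}$ and $p_{00}=e^{-2\epsilon}$. Unbiasedness forces $d_{11}=0$. At each other input, the least variance consistent with mean zero is $d_{ab}^2\,p_{ab}/(1-p_{ab})$. It is attained by making the error constant on the other possible reports. Now (8) gives
$$1\le|d_{10}|+|d_{01}|+|d_{00}|\le\sqrt v\,\Big(2\sqrt{e^\epsilon-1}+\sqrt{e^{2\epsilon}-1}\Big).$$
Equality is attained by $d_{10}=d_{01}=\sqrt{v(e^\epsilon-1)}$ and $d_{00}=-\sqrt{v(e^{2\epsilon}-1)}$. Q.E.D. □

As $\epsilon\to0$, we have $V_{\rm DP}\sim1/(8\epsilon^2)$ and $V_{\rm ADP}\sim1/((2+\sqrt2)^2\epsilon)$. As $\epsilon\to\infty$, both are asymptotic to $e^{-2\epsilon}$. Table 2 gives some values.

| $\epsilon$ | $V_{\rm DP}$ | $V_{\rm ADP}$ |
|---|---|---|
| 0.1 | 12.5 | 0.798 |
| 1 | 0.101 | 0.0377 |
| 2 | 0.0134 | 0.00653 |

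Table 2: Optimal mean squared error per individual as $n\to\infty$.

### 6.2 Monitoring Safety

Table 3 applies Theorem 7 to three questions. With a curator, each can be decided with gap $O(1)$ under DP.

| Question | Unsafe records | DP | ADP |
|---|---|---|---|
| Did an infected person visit the location? | $(1,1)$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| Is an infected person not isolating? | $(1,0)$ | $\Theta(\sqrt n)$ | $O(1)$ |
| Do two registries disagree? | $(1,0),(0,1)$ | $O(1)$ | $O(1)$ |

Table 3: The least gap of a two-party test at fixed $\epsilon$.

In the first row, the edges $(1,0),(0,0),(0,1)$ link the unsafe record under either policy. In the third row, the safe records form two disjoint edges, so no unsafe record is linked.

In the second row, Bob's bit is 1 for a person who is isolating. Under DP, the edges $(1,1),(0,1),(0,0)$ link the unsafe record. Under ADP, Bob's side of the graph is $N(0)=\{0\}$, and the path disappears. The policy lets Bob name a random sample of the people who are not isolating, and Alice can then check that sample.

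## 7 CONCLUSION

We reduced private two-party counting over $n$ records to a problem about one record, with no loss in the leading constant. The reduction holds for every policy and also classifies all safety tests over fixed finite domains. It shows that the effect of asymmetry depends on the task. For the contact query, it improves the optimal constant. For some decision problems, it reduces the gap from $\Theta(\sqrt n)$ to $O(1)$.

Several questions remain. We computed $V$ only for bits; in general it is an infimum over one-record protocols with any number of rounds. The $o(1)$ term is not uniform in $\epsilon$ or in the domains, and we did not treat $\delta>0$. The orthogonality (4) uses one ordering of the records for each party, and we do not know whether Theorem 6 extends to three parties.
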